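\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^{\mathsf T}}

\title{Explicit Symplectic Riemannian Manifold Monte Carlo:\\ Existence and Exact Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian Manifold Hamiltonian Monte Carlo relies on an implicit integrator. Lagrangian Monte Carlo makes the integrator explicit by giving up symplecticity, and its authors suggested that splitting might retain both properties. We show that it does, for every smooth metric, and we determine the exact price. Every Riemannian Hamiltonian is a finite sum of Hamiltonians whose flows have closed forms. This gives explicit, symplectic, reversible integrators of every even order on the original phase space. They are defined for all step sizes and need no Jacobian correction. For conformal metrics, and for the metric of the banana-shaped model, the number of substeps does not depend on the dimension $D$. For a general metric, we prove that the least number of evaluation points per step of a consistent, explicit, symplectic and reversible method given by analytic formulas is exactly $D^2+D+1$. The lower bound holds even if each evaluation returns all derivatives up to any fixed order. Half of it survives for algebraic programs with branching.
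\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \citep{duane87} owes much of its success to three properties of the leapfrog integrator. It is explicit, it is reversible, and it is symplectic. The last two make the Metropolis test simple, and symplecticity keeps the energy error small along very long trajectories. Riemannian Manifold HMC (RMHMC) \citep{girolami11} lets the mass matrix depend on position. Its integrator remains symplectic and reversible, but is implicit. \cite{lan12} restored explicitness by working with velocities, and lost symplecticity. They closed by proposing to look for explicit geometric integrators through splitting, in the spirit of \cite{chin09}.

Explicit symplectic integrators have since been found for special metrics. Examples are hierarchical metrics \citep{zhang14,kailas26}, spaces of constant curvature \citep{silva21}, and particular space-times \citep{wang21}. For general metrics, the main approach doubles the phase space \citep{pihajoki15,tao16,cobb19}. The resulting maps are symplectic only on the doubled space, and the associated sampler does not satisfy detailed balance \citep{brofos22}. One can return to the original space by an implicit projection \citep{jayawardana23}; explicit projections are studied by \cite{mei25}. On the negative side, the classical obstructions concern Runge--Kutta and partitioned Runge--Kutta methods \citep[Chapter VI]{hairer06}. They say nothing about other algorithms.

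We answer the question of \cite{lan12} in both directions. First, every Riemannian Hamiltonian splits exactly into analytically solvable parts, so the three properties can always be had together. Second, a method that has all three for a general metric in dimension $D$ must evaluate the model at $D^2+D+1$ or more points in each step, and this number is attained. The bound is not tied to splitting. It covers any method that chooses its evaluation points adaptively and processes the answers by analytic formulas. If either symplecticity or reversibility is dropped, two points are enough.

Section 2 reviews the existing integrators. Section 3 presents the splitting, and Section 4 the resulting sampler. Section 5 determines the least possible number of evaluations. Section 6 discusses limitations and open problems. Proofs are in the Appendix.

\section{Riemannian Manifold and Lagrangian Monte Carlo}

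Let $\pi$ be a smooth positive density on $\R^D$, and let $G(\theta)$ be a smooth field of positive definite matrices. RMHMC uses
\begin{equation}\label{H}
H(\theta,p)=\phi(\theta)+\tfrac12\,p\T G(\theta)^{-1}p,\qquad \phi=-\log\pi+\tfrac12\log\det G .
\end{equation}
We write $z=(\theta,p)$, $X_H=(\nabla_pH,-\nabla_\theta H)$, and $R(\theta,p)=(\theta,-p)$. A map $\Phi$ is \emph{symplectic} if it preserves $\omega=d\theta\wedge dp$, and \emph{reversible} if $R\Phi R\Phi=\mathrm{id}$.

The generalized leapfrog method has both properties when its equations are solved exactly. Its position update contains $G$ at the unknown new position. The equations may have no solution or several, so an exact sampler needs an additional reversibility check \citep{lelievre23}.

The explicit Lagrangian integrator uses $v=G^{-1}p$. It places the update $\theta\leftarrow\theta+\eps v$ between two half steps
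\begin{equation}\label{lmc}
v^+=v-\tfrac\eps2\left[\Gamma(\theta)(v,v^+)+G(\theta)^{-1}\nabla\phi(\theta)\right],
\end{equation}
where $\Gamma$ is the array of Christoffel symbols. Equation \eqref{lmc} is linear in $v^+$. The method is reversible, and a Jacobian factor restores detailed balance. Its loss of symplecticity is not a matter of coordinates. Appendix \ref{app:lmc} gives a metric for which it preserves no continuous positive density at all.

\section{Splitting the Riemannian Hamiltonian}

Our building blocks are Hamiltonians of the form $Z(p+\nabla g(\theta))$, where $Z$ is a polynomial. The exact flow of such a Hamiltonian over time $h$ is
\begin{equation}\label{flow}
P=p+\nabla g(\theta),\qquad \theta'=\theta+h\nabla Z(P),\qquad p'=P-\nabla g(\theta').
\end{equation}
Momentum shifts of this kind are familiar from integrators for magnetic fields \citep{wu03}. With quadratic $Z$ they cannot change the mass matrix. With quartic $Z$ they can produce any mass matrix, because of the following identity.

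\begin{lem}\label{lem:id}
Let $c_{\pm1}=4/3$ and $c_{\pm2}=-1/12$. For smooth functions $\alpha,\psi$ of $\theta$ and a polynomial $Z$ of degree at most four,
\begin{equation}\label{id}
\alpha\,\nabla\psi\T\,\nabla^2Z(p)\,\nabla\psi
=\sum_{s=\pm1}\ \sum_{\tau\in\{\cos,\sin\}}\ \sum_{\lambda=\pm1,\pm2}\frac{s\,c_\lambda}{4}\,
Z\Big(p+\lambda\nabla\big[(\alpha+s)\,\tau(\psi)\big]\Big).
\end{equation}
\end{lem}

The use of cosine and sine is the spiral of \cite{nash54}. Hamiltonians of the form $\nabla g\T\nabla^2Z\,\nabla g$ belong to the class that \cite{chin09} approximated by commutators, with a basic method of fractional order. Identity \eqref{id} is exact, and it allows an arbitrary factor $\alpha$ without calling for an antiderivative.

Now suppose that
\begin{equation}\label{form}
G(\theta)^{-1}=\sum_{a=1}^m f_a(\theta)M_a+\sum_{i=1}^{\ell}\alpha_i(\theta)\,\nabla\psi_i(\theta)\nabla\psi_i(\theta)\T ,
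\end{equation}
with constant symmetric matrices $M_a$ and smooth functions $f_a,\alpha_i,\psi_i$. Every metric has this form with $\ell=0$ and $m=D(D+1)/2$: take the $f_a$ to be the entries of $G^{-1}$.

\begin{thm}[Exact splitting]\label{thm:split}
Under \eqref{form},
\begin{equation}\label{split}
H(\theta,p)=\phi(\theta)+\sum_{j=1}^J Z_j\big(p+\nabla g_j(\theta)\big),
\end{equation}
where $J\le16(m+\ell+1)$, and $J=16m$ if $\ell=0$. The $Z_j$ are homogeneous quartics that depend only on the matrices $M_a$. The $g_j$ are elementary expressions in $\theta$, $f_a$, $\alpha_i$, $\psi_i$ and $|\nabla\psi_i|^2$. If $\ell=0$, each $g_j$ is one of the functions $\lambda(f_a+s)\tau(\theta_1)$.
\end{thm}

\section{Explicit Symplectic Riemannian Manifold HMC}

Let $S_h$ be the Strang composition of the exact flows in \eqref{split}, or its triple-jump refinement of order $2q$ \citep{yoshida90}. The individual terms of \eqref{split} are not even in $p$, so $S_h$ need not be reversible. We therefore use
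\begin{equation}\label{Phi}
\Phi_\eps=\big(R\,S_{\eps/2}^{-1}\,R\big)\circ S_{\eps/2}.
\end{equation}
The factor in parentheses is $S_{\eps/2}$ with every $g_j$ replaced by $-g_j$. Algorithm \ref{alg} shows the second-order case.

\begin{algorithm}[t]
\caption{Explicit symplectic RMHMC}\label{alg}
\begin{algorithmic}
\STATE Given $\theta$, sample $p\sim\mathcal N(0,G(\theta))$ and set $H_0=H(\theta,p)$
\FOR{each of $L$ steps}
\FOR{$e=+1$, then $e=-1$}
\STATE $p\leftarrow p-\frac\eps4\nabla\phi(\theta)$
\FOR{$j=1,\dots,J$, then $j=J,\dots,1$}
\STATE $p\leftarrow p+e\nabla g_j(\theta)$;\quad $\theta\leftarrow\theta+\frac\eps4\nabla Z_j(p)$;\quad $p\leftarrow p-e\nabla g_j(\theta)$
\ENDFOR
\STATE $p\leftarrow p-\frac\eps4\nabla\phi(\theta)$
\ENDFOR
\ENDFOR
\STATE Accept the new $\theta$ with probability $\min\{1,\exp(H_0-H(\theta,p))\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Explicit geometric integrator]\label{thm:int}
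For every $\eps$, the map $\Phi_\eps$ is a symplectic and reversible diffeomorphism of $\R^{2D}$. It has order $2q$ and evaluates the model at no more than $4J\cdot3^{q-1}+1$ points. For every $\eps$ and $L$, the resulting sampler satisfies detailed balance with respect to $\pi$.
\end{thm}

For analytic data, backward error analysis applies \citep[Theorem IX.8.1]{hairer06}. The energy error is then $O(\eps^{2q})$ for times up to $e^{c/\eps}$, provided the numerical trajectory stays in a fixed compact set.

\paragraph{Low-rank metrics.} The banana-shaped model used by \cite{lan12} has, after scaling, the metric $G=I+\nabla\psi\nabla\psi\T$. The Monge metric of \cite{hartmann22} has the same form in any dimension. Here $G^{-1}=I-\nabla\psi\nabla\psi\T/(1+|\nabla\psi|^2)$, so $m=\ell=1$. A step takes a bounded number of gradients and Hessian-vector products and $O(D)$ further operations.

\paragraph{General metrics.} Each flow \eqref{flow} involves one entry of $G^{-1}$ and its gradient. A step therefore uses $O(D^3)$ scalar derivatives, which is the size of one Christoffel array. These derivatives are needed at order $D^2$ different points, however. That is expensive when $G^{-1}$ must be obtained by inverting $G$ at each point. We show next that it cannot be avoided.

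\section{The Exact Cost of Explicitness}

\subsection{Explicit methods}

Fix linearly independent symmetric matrices $M_1,\dots,M_m$ whose span contains a positive definite matrix. Put $K_0=1$ and $K_a(p)=\frac12p\T M_ap$. The input of a method is $f=(f_0,\dots,f_m)$, where $f_0=\phi$, and its Hamiltonian is
\[
H_f(\theta,p)=\sum_{a=0}^m f_a(\theta)K_a(p).
\]
Let $j^rf(x)$ denote the list of all derivatives of $f$ of order at most $r$ at $x$, called the $r$-jet. Jets of $G$ and jets of $G^{-1}$ are rational functions of each other, so it does not matter which are supplied.

\begin{dfn}\label{def:explicit}
An \emph{explicit method with $N$ evaluations} consists of an integer $r$ and, for each $\eps>0$, maps $\xi_1,\dots,\xi_{N+1}$ that do not depend on $f$. It computes
\[
x_k=\xi_k(z,u_1,\dots,u_{k-1}),\qquad u_k=j^rf(x_k)\qquad(k=1,\dots,N)
\]
and returns $\Phi_{\eps,f}(z)=\xi_{N+1}(z,u_1,\dots,u_N)$.
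\end{dfn}

A related description of integrators by their evaluations is used by \cite{tupper06}. Consistency means
\begin{equation}\label{cons}
\big(\Phi_{\eps,f}(z)-z\big)/\eps\ \longrightarrow\ X_{H_f}(z)\qquad(\eps\to0).
\end{equation}
We test methods only on the nested finite-dimensional spaces
\[
\F_n=\big\{P(\theta)/(1+|\theta|^2)^n:\ P:\R^D\to\R^{m+1}\text{ a polynomial of degree at most }2n\big\}.
\]
Fix a constant $f^\circ$ with $\sum_{a\ge1}f^\circ_aM_a$ positive definite. The elements of $\F_n$ are bounded, so those near $f^\circ$ define metrics on all of $\R^D$.

\begin{dfn}\label{def:reg}
An explicit method is \emph{analytic} if, for each $n$, there is a neighborhood $\Omega$ of $(0,f^\circ)$ in $\R^{2D}\times\F_n$ with two properties. For all small $\eps$, each $\xi_k$ is real-analytic near every argument that arises from $(z,f)\in\Omega$. Also, \eqref{cons} holds locally uniformly on $\Omega$, with all derivatives in $(z,f)$.

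It is \emph{algebraic} if each $\xi_k$ is a semialgebraic function of $\eps$ and its arguments and, for each $n$, \eqref{cons} holds pointwise on a neighborhood $\Omega$ of $(0,f^\circ)$ in $\R^{2D}\times\F_n$.
\end{dfn}

Analytic methods may invert matrices, take Cholesky factors and matrix exponentials, and use fractional powers of $\eps$. They may even solve nondegenerate equations exactly, as long as these involve only data already obtained. Algebraic methods include all consistent programs of fixed length built from arithmetic, roots and comparisons. In both cases, symplecticity and reversibility need to hold only on $\Omega$ and for small $\eps$. Symplecticity is required only where the map is differentiable.

\subsection{Main result}

\begin{thm}[Exact cost]\label{thm:cost}
\leavevmode
\begin{enumerate}
\item[(a)] Every analytic explicit method that is symplectic and reversible has $N\ge2m+1$, whatever the value of $r$.
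\item[(b)] There is such a method with $N=2m+1$ and $r=1$. It is given by elementary formulas, and is globally defined and consistent for every smooth $f$.
\item[(c)] Every algebraic explicit method that is symplectic and reversible has $N\ge m+1$.
\end{enumerate}
In particular, for general metrics the minimum over analytic methods is $D^2+D+1$.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\hline
Form of $G^{-1}$ & $m$ & Least number of evaluations\\
\hline
Multiple of the identity & $1$ & $3$\\
Diagonal & $D$ & $2D+1$\\
Tridiagonal & $2D-1$ & $4D-1$\\
Unrestricted & $D(D+1)/2$ & $D^2+D+1$\\
\hline
\end{tabular}
\caption{The minimum over analytic, symplectic, reversible methods. Each free entry is an arbitrary function of all of $\theta$.}
\end{table}

The method in (b) converges very slowly and serves only to show that (a) is exact. Theorem \ref{thm:int} shows that any prescribed order costs at most a constant factor more.

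Both geometric hypotheses are needed. The Lagrangian integrator, written in the variables $(\theta,p)$, is reversible and has $N=2$. The symplectic Euler method has $N=1$, since its quadratic equation for the new momentum involves the model only at the old position. The theorem also applies to methods formulated with velocities, because conversion to momenta costs two evaluations.

The reason for the lower bound is as follows. In a reversible method, each evaluation point that matters can be computed from either end of the step, before the model is read at that point. Changing the model near the point therefore changes the output without moving the point. For a symplectic method, such a change is generated by a Hamiltonian with $D$ conserved quantities, and this Hamiltonian depends on only $D$ variables. Each point thus accounts for at most one free function of $D$ variables. Reversibility makes the points act in pairs, and the model contains $m+1$ free functions.

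\section{Conclusions and Discussion}

A position-dependent mass matrix does not force a choice between explicitness and symplecticity. It sets a price for having both, namely two evaluations for each free entry of the inverse metric. The price is small for conformal and low-rank metrics. It is large for dense ones, which explains why the Lagrangian integrator had to give up symplecticity to be cheap. Theorem \ref{thm:cost} also quantifies what is gained by making the inverse mass matrix sparse.

The splitting does not use positive definiteness, so it applies to geodesics of any space-time in a coordinate chart. With longer difference formulas, Lemma \ref{lem:id} extends to polynomials $Z$ of any degree. It then splits every Hamiltonian that is polynomial in the momenta.

We have not tested Algorithm \ref{alg} numerically. Its constants are large, and its error grows with a higher power of $|p|$ than that of the generalized leapfrog. We make no claim about effective sample size per second.

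The lower bound concerns symplectic maps of the original phase space. It does not cover auxiliary variables, methods that only preserve volume, or methods outside Definition \ref{def:reg}, such as those that round to a grid. It also treats the entries of $G^{-1}$ as independent functions. The Fisher metric of logistic regression is the Hessian of a single function, and we leave the exact cost for Hessian metrics open.

\newpage
\begin{center}{\Large\bf Appendix: Derivations and Proofs}\end{center}
\appendix

\section{Derivation of the Splitting}

For the Hamiltonian $Z(p+\nabla g(\theta))$, put $P=p+\nabla g(\theta)$. Hamilton's equations read $\dot\theta=\nabla Z(P)$ and $\dot p=-\nabla^2g\,\nabla Z(P)$. Hence $\dot P=0$, which gives \eqref{flow}.

\begin{proof}[Proof of Lemma \ref{lem:id}]
Every polynomial $Q$ in one variable of degree at most four satisfies
\[
\sum_{\lambda=\pm1,\pm2} c_\lambda Q(\lambda)=Q''(0)+\tfrac52Q(0),
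\]
as one checks on monomials. Apply this to $Q(\lambda)=Z(p+\lambda\nabla g_{s,\tau})$, where $g_{s,\tau}=(\alpha+s)\tau(\psi)$. The terms $\frac52Z(p)$ cancel in the sum over $s$. The right side of \eqref{id} therefore equals
\[
\tfrac14\sum_{s,\tau}s\,\nabla g_{s,\tau}\T\,\nabla^2Z(p)\,\nabla g_{s,\tau}.
\]
Now
\[
\nabla g_{s,\cos}=\cos\psi\,\nabla\alpha-(\alpha+s)\sin\psi\,\nabla\psi,\qquad
\nabla g_{s,\sin}=\sin\psi\,\nabla\alpha+(\alpha+s)\cos\psi\,\nabla\psi .
\]
It follows that
\[
\sum_\tau\nabla g_{s,\tau}\nabla g_{s,\tau}\T=\nabla\alpha\nabla\alpha\T+(\alpha+s)^2\,\nabla\psi\nabla\psi\T .
\]
Multiplying by $s/4$ and summing over $s$ leaves $\alpha\nabla\psi\nabla\psi\T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
Integrate $K_a(p)=\frac12p\T M_ap$ twice in $p_1$, starting from $p_1=0$. This gives a homogeneous quartic $Y_a$ with $\pa_{p_1}^2Y_a=K_a$. Lemma \ref{lem:id} with $Z=Y_a$, $\psi=\theta_1$ and $\alpha=f_a$ writes $f_aK_a$ as a sum of 16 terms of the required form.

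For $Z=|p|^4/16$ we have $\nabla^2Z=\frac12pp\T+\frac14|p|^2I$. Hence
\[
\tfrac12\sum_i\alpha_i(\nabla\psi_i\T p)^2=\sum_i\alpha_i\nabla\psi_i\T\nabla^2Z(p)\nabla\psi_i-\Big(\tfrac12\sum_i\alpha_i|\nabla\psi_i|^2\Big)\tfrac12|p|^2 .
\]
The first sum on the right gives $16\ell$ terms by Lemma \ref{lem:id}. The last expression is of the type treated above, with the matrix $I$, and gives 16 more.
\end{proof}

\section{Properties of the Integrator}

\begin{proof}[Proof of Theorem \ref{thm:int}]
The flows \eqref{flow} and the flow of $\phi$ are symplectic diffeomorphisms for all $h$. So is their composition $S_h$. Since \eqref{split} is exact and does not depend on $h$, the standard theory of splitting shows that $S_h$ has order $2q$ and that $S_h^{-1}=S_{-h}$ \citep[Chapter II]{hairer06}.

Conjugation by $R$ turns the flow of a Hamiltonian $F$ over time $-h$ into the flow of $F\circ R$ over time $h$. Each $Z_j$ is even, so $RS_h^{-1}R$ is $S_h$ with $g_j$ replaced by $-g_j$. It is the same composition applied to a splitting of $H\circ R=H$. Thus both factors in \eqref{Phi} are symplectic and of order $2q$, and so is $\Phi_\eps$.

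With $S=S_{\eps/2}$, the map $R\Phi_\eps=S^{-1}RS$ is an involution, so $\Phi_\eps$ is reversible. One step consists of $2\cdot3^{q-1}$ Strang compositions, and each changes $\theta$ at most $2J$ times. This gives the count of evaluation points.

Finally, $R\Phi_\eps^L$ is a volume-preserving involution. The Metropolis step with this proposal satisfies detailed balance for $e^{-H}$. The momentum is drawn from its conditional law, so detailed balance passes to the marginal $\pi$.
\end{proof}

\section{The Lower Bound}

We prove parts (a) and (c) of Theorem \ref{thm:cost} together. The final step is a count of Taylor coefficients, of the kind that goes back to Hilbert's remarks on superpositions of analytic functions.

\subsection{Setting}

Choose $\nu$ so large that
\begin{equation}\label{nu}
m\binom{\nu+1+D}{D}+NE_\nu<(m+1)\binom{\nu-1+D}{D}-1,
\end{equation}
where
\[
E_\nu=(m+1)\binom{r+D}{D}\binom{\nu+D-1}{D-1}.
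\]
This is possible because $E_\nu=O(\nu^{D-1})$. Then choose $n$ so large that elements of $\F_n$ can have arbitrary jets of order $\max(r,\nu)+1$ at any $2N$ distinct points. Hermite interpolation provides such an $n$.

Write $w=(z,f)\in\R^{2D}\times\F_n$ and $Rw=(Rz,f)$. We use a point $w_0=(z_0,f)$, a connected open neighborhood $\Omega^+$ of $w_0$, and a connected open neighborhood $\Omega^-$ of $Rw_0$. On both sets the method must have the two properties required of an analytic method in Definition \ref{def:reg}. In case (a) we take $w_0=(0,f^\circ)$ and $\Omega^+=\Omega^-$. In case (c), Section \ref{app:alg} supplies these sets.

Let $\Omega'$ be a small ball about $w_0$, and fix a small $\eps$. Put $\sigma_f=R\Phi_{\eps,f}$ and $\sigma(w)=(\sigma_f(z),f)$. Then $\sigma$ maps $\Omega'$ into $\Omega^-$, and $\sigma\circ\sigma$ is the identity on $\Omega'$.

The evaluation points $x_k(w)$ are analytic functions of $w$. We may assume that no two of them are identical on $\Omega^+$ or on $\Omega^-$. In case (a), if $x_j\equiv x_k$ with $j<k$, delete the $k$th evaluation and use $u_j$ in place of $u_k$. In case (c), Section \ref{app:alg} arranges this.

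Call $w\in\Omega'$ \emph{generic} if any two of the $2N$ maps $x_k$, $x_l\circ\sigma$ that are not identical take different values at $w$. By analyticity, generic points are dense.

\subsection{The contribution of one evaluation}

For $b\in\F_n$, let $\pa_b$ be the derivative with respect to $f$ in the direction $b$, at fixed $z$. Let $\pa_z$ be the Jacobian in $z$. Define the vector field
\[
V_b=(\pa_z\Phi)^{-1}\pa_b\Phi=(\pa_z\sigma_f)^{-1}\pa_b\sigma_f .
\]
Differentiating $\Phi_{\eps,f}^*\omega=\omega$ in $f$ shows that the one-form $\omega(V_b,\cdot)$ is closed. That is, $V_b$ is locally Hamiltonian in $z$.

The chain rule gives $\pa_bu_k=j^rb(x_k)+(\pa_xj^rf)(x_k)\,\pa_bx_k$. By induction on $k$, there are analytic matrix functions $B_{kl}$ and $A_k$, independent of $b$, such that
\begin{equation}\label{chain}
\pa_bx_k=\sum_{l<k}B_{kl}\,j^rb(x_l),\qquad V_b=\sum_{k}V_{k,b},\qquad V_{k,b}=A_k\,j^rb(x_k).
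\end{equation}
The restriction $l<k$ is where explicitness enters.

\begin{lem}\label{lem:ham}
Each $V_{k,b}$ is locally Hamiltonian in $z$ on $\Omega'$.
\end{lem}
\begin{proof}
Let $w=(z,f)$ be generic. Choose $\tilde b$ with the same $(r+1)$-jet as $b$ at $x_k(w)$ and with zero $(r+1)$-jet at the other points $x_l(w)$. Then $V_{\tilde b}$ and $V_{k,b}$ have the same $1$-jet at $z$. Hence the exterior derivative of $\omega(V_{k,b},\cdot)$ vanishes at $w$. By continuity it vanishes on $\Omega'$.
\end{proof}

\subsection{Consequences of reversibility}

Call $k$ \emph{active} if $A_k$ is not identically zero on $\Omega'$.

\begin{lem}\label{lem:pair}
For each active $k$ there is a unique index $k'$ with $x_{k'}\circ\sigma=x_k$ on $\Omega'$. Moreover,
\begin{equation}\label{pair}
V_{k',b}(\sigma w)=-\pa_z\sigma_f(z)\,V_{k,b}(w).
\end{equation}
If $j$ and $k$ are active, $j\le k$ and $j'\le k'$, then
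\begin{equation}\label{conserved}
\pa_zx_j\,V_{k,b}=0\quad\text{on $\Omega'$, for every $b$.}
\end{equation}
In particular, \eqref{conserved} holds for $j=k$.
\end{lem}

\begin{proof}
Differentiating $\sigma_f(\sigma_f(z))=z$ in the direction $b$ gives $V_b(\sigma w)=-\pa_z\sigma_f(z)V_b(w)$. By \eqref{chain}, this reads
\begin{equation}\label{inv}
\sum_lA_l(\sigma w)\,j^rb\big(x_l(\sigma w)\big)=-\pa_z\sigma_f(z)\sum_lA_l(w)\,j^rb\big(x_l(w)\big).
\end{equation}
Let $w$ be generic. Choose $b$ with an arbitrary $r$-jet at $x_k(w)$, and with zero $r$-jet at every other point among the $x_l(w)$ and $x_l(\sigma w)$.

If no $x_l\circ\sigma$ were identical to $x_k$, then \eqref{inv} would give $A_k(w)=0$ at every generic $w$, and $k$ would not be active. So $k'$ exists. It is unique because the $x_l$ are distinct analytic maps on $\Omega^-$ and $\sigma$ is an open map. Equation \eqref{inv} now gives $A_{k'}(\sigma w)=-\pa_z\sigma_f(z)A_k(w)$. This extends to $\Omega'$ by continuity, which proves \eqref{pair}.

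With the same $w$ and $b$, differentiate $x_{j'}(\sigma w)=x_j(w)$ in the direction $b$. We have $\pa_b\sigma_f=\pa_z\sigma_f\,V_{k,b}$ at $w$, and $\pa_zx_{j'}(\sigma w)\,\pa_z\sigma_f=\pa_zx_j(w)$. Therefore
\[
\pa_zx_j(w)\,V_{k,b}(w)=(\pa_bx_j)(w)-(\pa_bx_{j'})(\sigma w).
\]
By \eqref{chain}, the first term on the right vanishes if $j\le k$, and the second vanishes if $j'\le k'$. The vector $V_{k,b}(w)$ depends only on the jet of $b$ at $x_k(w)$, which was arbitrary. So \eqref{conserved} holds for all $b$ at generic points, and hence on $\Omega'$.
\end{proof}

\subsection{Counting Taylor coefficients}

Let $U_b$ be vector fields that are linear in $b$ and analytic in $w$. Write $\rho_w(U)$ for the rank of the linear map that sends $b$ to the $\nu$-jet in $z$ of $U_b$ at $w$. Rank is lower semicontinuous. An upper bound for $\rho_w(U)$ on a dense subset of $\Omega'$ therefore holds on all of $\Omega'$.

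Call $k$ \emph{full} if $\pa_zx_k$ has rank $D$ somewhere in $\Omega'$. In any case, $\pa_zx_k$ attains its maximal rank on a dense open set.

\begin{lem}\label{lem:rank}
The following hold at every $w\in\Omega'$.
\begin{enumerate}
\item[(i)] If $k$ is not full, then $\rho_w(V_k)\le E_\nu$.
\item[(ii)] Suppose that the $U_b$ are locally Hamiltonian, and that $\pa_zx_j\,U_b=0$ for one full index $j$ and all $b$. Then $\rho_w(U)\le\binom{\nu+1+D}{D}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Near a point of maximal rank, $z\mapsto x_k(z,f)$ takes values in a submanifold of dimension at most $D-1$. The $\nu$-jet of $V_{k,b}$ is a linear function of the $\nu$-jets, along this submanifold, of the $(m+1)\binom{r+D}{D}$ components of $j^rb$. These have at most $E_\nu$ coefficients in total.

(ii) Work near a point where $\pa_zx_j$ has rank $D$, and write $U_b=X_{F_b}$. The hypothesis says that $F_b$ Poisson commutes with the $D$ components of $x_j$. So $F_b$ is constant along their Hamiltonian flows, whose vector fields are linearly independent.

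Take a $D$-dimensional submanifold transversal to these vector fields, with coordinates $y$. Applying the $D$ flows in succession, for times $t_1,\dots,t_D$, gives local coordinates $(t,y)$ that do not depend on $b$. In these coordinates $F_b$ is a function of $y$ alone. Its $(\nu+1)$-jet has $\binom{\nu+1+D}{D}$ coefficients, and it determines the $\nu$-jet of $U_b$.
\end{proof}

We claim that there are points $w_\eps\to w_0$ such that
\begin{equation}\label{upper}
\rho_{w_\eps}(V)\le c\binom{\nu+1+D}{D}+NE_\nu,\qquad
c=\begin{cases}\lfloor(N+1)/2\rfloor&\text{in case (a)},\\ N&\text{in case (c)}.\end{cases}
\end{equation}

In case (c), take $w_\eps=w_0$. Apply Lemma \ref{lem:rank} to each active $V_k$, using Lemma \ref{lem:ham} and \eqref{conserved} with $j=k$, and add the bounds.

In case (a), we take for $w_\eps$ a fixed point of $\sigma$, found by Bochner's averaging argument. Put $\kappa=\frac12(\mathrm{id}+\Phi_{\eps,f^\circ})$. Reversibility gives $\kappa\circ\sigma_{f^\circ}=R\circ\kappa$. As $\eps\to0$, $\kappa$ tends to the identity in $C^1$. So $\kappa$ is injective on a fixed ball about $0$ and has a zero $z_\eps\to0$. The point $\sigma_{f^\circ}(z_\eps)$ is also a zero of $\kappa$ in that ball, so it equals $z_\eps$. Put $w_\eps=(z_\eps,f^\circ)$.

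Near $w_\eps$, the map $\sigma$ is an involution with values in $\Omega'$. By Lemma \ref{lem:pair} and analyticity, $k\mapsto k'$ is then an involution of the active indices, and it preserves fullness. We divide the active indices into three kinds.
\begin{itemize}
\item Indices that are not full contribute at most $NE_\nu$ to the rank.
\item Consider a pair of full indices $k\ne k'$. Since $w_\eps$ is fixed by $\sigma$, \eqref{pair} makes the $\nu$-jet of $V_{k',b}$ at $w_\eps$ a linear function of that of $V_{k,b}$. The pair contributes at most $\binom{\nu+1+D}{D}$.
\item Consider the full indices with $k'=k$, if there are any, and let $j$ be the smallest. Then \eqref{conserved} holds for this $j$ and each of them. Lemma \ref{lem:rank}(ii) applies to the sum of their vector fields, so together they contribute at most $\binom{\nu+1+D}{D}$.
\end{itemize}
The number of pairs, plus one if the third kind occurs, is at most $\lfloor(N+1)/2\rfloor$. This proves \eqref{upper}.

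Now let $\eps\to0$. The Hamiltonian $H_f$ is linear in $f$, so consistency gives $V_b/\eps\to X_{H_b}$ locally uniformly with all derivatives. By lower semicontinuity of rank, the bound in \eqref{upper} also holds for the map that sends $b$ to the $\nu$-jet of $X_{H_b}$ at $z_0=(\theta_0,p_0)$.

On the other hand, the polynomials
\[
(\theta-\theta_0)^\beta K_a(p),\qquad |\beta|\le\nu-1,\quad 0\le a\le m,
\]
are linearly independent and have degree at most $\nu+1$. By the choice of $n$, each is the $(\nu+1)$-jet of some $H_b$ at $z_0$. Passing from a Hamiltonian to its vector field loses only the constants. The rank is therefore at least $(m+1)\binom{\nu-1+D}{D}-1$.

By \eqref{nu}, this forces $c\ge m+1$. Thus $N\ge2m+1$ in case (a), and $N\ge m+1$ in case (c).

\subsection{Algebraic methods}\label{app:alg}

It remains to supply $w_0$ and $\Omega^\pm$ in case (c). We use three standard facts \citep{bcr98}.
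\begin{itemize}
\item A semialgebraic function is analytic off a closed, nowhere dense semialgebraic set.
\item Its graph lies in the zero set of a nonzero polynomial.
\item A nonempty semialgebraic set $\mathcal Z$ satisfies $\dim(\overline{\mathcal Z}\setminus\mathcal Z)<\dim\mathcal Z$.
\end{itemize}
We extend each $\xi_k$ by zero wherever it is undefined, and take $\Omega$ to be a ball, so that $R\Omega=\Omega$.

First we modify the method so that it never repeats a point. If it asks for a point already evaluated, it uses the stored answer and spends the evaluation at $(1+\sum_{l<k}|x_l|^2,0,\dots,0)$. The method remains algebraic, with the same $N$ and the same output.

Next consider the maps $T_k(\eps,w)=(\eps,z,u_1,\dots,u_{k-1})$ on $(0,1)\times\Omega$. Suppose that $\xi_1,\dots,\xi_{k-1}$ are analytic at the arguments arising from a dense open semialgebraic set of $(\eps,w)$. Then $T_k$ is a submersion on that set. Indeed, $\pa_bu_l$ equals $j^rb(x_l)$ plus a linear function of the earlier $\pa_bu_i$, and the jets $j^rb(x_l)$ at distinct points are arbitrary. Submersions are open maps, so the exceptional set of $\xi_k$ has a nowhere dense preimage.

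By induction, all the $\xi_k$ are analytic at the arguments arising from $(\eps,w)$ outside a nowhere dense semialgebraic set $\mathcal Z$. By the third fact, $\overline{\mathcal Z}\cap\{\eps=0\}$ is nowhere dense in $\Omega$. Every other $w$ has a neighborhood on which the required analyticity holds for all small $\eps$.

Finally, let $y(\eps,w)$ be a component of $(\Phi_{\eps,f}(z)-z)/\eps-X_{H_f}(z)$. It is semialgebraic, so it solves a squarefree polynomial equation $Q(\eps,w,y)=0$. Write the product of the leading coefficient and the discriminant of $Q$ in $y$ as $\eps^i\Delta(\eps,w)$, with $\Delta(0,\cdot)\not\equiv0$. Take a point $w$ as above with $\Delta(0,w)\ne0$.

In a complex neighborhood of $(0,w)$, the roots of $Q$ are distinct and finite away from $\eps=0$. They are therefore holomorphic in $(\eps^{1/d},w)$ for some integer $d$, with at most a pole along $\eps=0$. By continuity, $y$ coincides with one of these roots. It tends to zero pointwise, so its Laurent expansion contains only positive powers. Hence it tends to zero locally uniformly with all derivatives in $w$.

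Both properties of an analytic method thus hold near every point of a dense open set $\Omega^*\subset\Omega$. Any $w_0\in\Omega^*\cap R\Omega^*$ has the required neighborhoods. This completes the proof of (a) and (c). \qed

\section{A Method that Attains the Bound}

We prove Theorem \ref{thm:cost}(b). Let $Y_a$ be the quartic from Appendix A, and put $W_a=\pa_{p_1}Y_a$. For $\eta>0$ and $1\le a\le m$, define
\[
h_a(\theta)=e^{\theta_1/\eta}f_a(\theta),\qquad F_a(\theta,p)=\eta\,e^{-\theta_1/\eta}\,W_a(p).
\]
Since $\pa_{p_1}W_a=K_a$,
\begin{equation}\label{Heta}
H^\eta:=\phi+\sum_{a=1}^m\nabla h_a\T\nabla_pF_a=H_f+\eta\sum_{a=1}^m\nabla f_a\T\nabla W_a .
\end{equation}
This function is even in $p$, and it tends to $H_f$ as $\eta\to0$.

Let $\chi(\theta)=-\eta^2e^{-\theta_1/\eta}$ and $Q(\lambda)=Y_a(p+\lambda\nabla\chi)$. Since $Q$ has degree at most four,
\[
F_a=Q'(0)=\tfrac23\big[Q(1)-Q(-1)\big]-\tfrac1{12}\big[Q(2)-Q(-2)\big].
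\]
Composing the four flows \eqref{flow} of these terms over time $t$ gives a symplectic map $C_a=\mathrm{id}+tX_{F_a}+O(t^2)$. Both $C_a$ and its inverse are elementary and entire, and neither involves $f$.

Write $\mathcal K[h](\theta,p)=(\theta,p-\nabla h(\theta))$. With $t=\eps^{1/3}$, define
\[
\Psi=\prod_{a=1}^mC_a^{-1}\circ\mathcal K\big[\tfrac12t^2h_a\big]\circ C_a,\qquad
\Phi=(R\Psi^{-1}R)\circ\mathcal K\Big[t^3\phi-t^2\sum_{a=1}^m h_a\Big]\circ\Psi ,
\]
where the product denotes composition. The map $\Phi$ is symplectic and globally defined. It is reversible, because $R\Phi=\Psi^{-1}(R\mathcal K)\Psi$ and $R\mathcal K$ is an involution. The input $f$ enters only through $2m+1$ maps $\mathcal K$, and each of these needs the $1$-jet of $f$ at one point.

To check consistency, first fix $\eta$. The $a$th factor of $\Psi$ is the flow over time $t^2/2$ of
\[
h_a\circ C_a=h_a+t\,\nabla h_a\T\nabla_pF_a+O(t^2).
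\]
Consequently
\[
\Psi=\mathrm{id}+\tfrac12t^2X_{\sum_a h_a}+\tfrac12t^3X_{H^\eta-\phi}+O(t^4).
\]
Both Hamiltonians here are even in $p$, so $R\Psi^{-1}R$ has the same expansion. The middle factor of $\Phi$ cancels the terms of order $t^2$, and we obtain
\begin{equation}\label{rem}
\big(\Phi(z)-z\big)/\eps-X_{H^\eta}(z)=O(\eps^{1/3}).
\end{equation}
By Taylor's theorem, \eqref{rem} holds with all derivatives, uniformly on bounded subsets of $\R^{2D}\times\F_n$. Without derivatives, it holds uniformly for $|z|\le i$ and all smooth $f$ whose $C^3$ norm on $\{|\theta|\le i+1\}$ is at most $i$.

Choose $\eps_i\downarrow0$ as follows. For $\eta=1/i$ and $\eps\le\eps_i$, the left side of \eqref{rem} must be at most $1/i$ on the class just described. It must also have $C^i$ norm at most $1/i$ on the set $\{|z|\le i,\ f\in\F_i,\ \sup|f|\le i\}$, where derivatives in $f$ are measured in the supremum norm. Use $\eta=1/i$ when $\eps_{i+1}<\eps\le\eps_i$. By \eqref{Heta}, the resulting method satisfies \eqref{cons} for every smooth $f$, and it is analytic in the sense of Definition \ref{def:reg}. \qed

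\section{The Lagrangian Integrator Has No Invariant Density}\label{app:lmc}

On the torus $(\R/2\pi\mathbb Z)^2$, let $\phi$ be constant and let
\[
G=\mathrm{diag}\big(1,\ \exp(\sin\theta_1+\tfrac12\sin2\theta_1)\big).
\]
Put $\gamma(\theta_1)=\cos\theta_1+\cos2\theta_1$. The only nonzero Christoffel symbols are $\Gamma^2_{12}=\Gamma^2_{21}=\gamma/2$ and $\Gamma^1_{22}$. For $\eps=2\pi/L$, the numerical orbit through $\theta=0$, $v=(1,0)$ has period $L$.

Along this orbit, the linearization of \eqref{lmc} fixes $\delta\theta$ and $\delta v_1$. It multiplies $\delta v_2$ by $(1-\eps\gamma/4)/(1+\eps\gamma/4)$. The position update has determinant one, and each point of the orbit is used in two half steps. The logarithm of the Jacobian determinant over one period is therefore
\[
-4\sum_{j=1}^{L}\operatorname{artanh}\frac{\eps\gamma(j\eps)}4=-\frac{\eps^2}{48}\int_0^{2\pi}\gamma^3+O(\eps^4)=-\frac{\pi\eps^2}{32}+O(\eps^4).
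\]
A continuous positive invariant density would force this determinant to equal one. So for large $L$ there is no such density, and no change of variables makes the integrator symplectic.

\end{document}
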